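\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf A One-Period Proof of Practical Safety for Extremum Seeking\\ with Logarithmic Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the practical safety theorem of Wang, McNamee, and Nili Ahmadabadi for Extremum Seeking Control (ESC) with a Logarithmic Barrier Function (LBF). A first-order expansion shows that a state on a low level set of the constraint function was on a still lower level one dither period earlier. That level set therefore cannot be reached for a first time. No average system or averaging theorem is used. We assume continuously differentiable cost and constraint functions, a compact layer along the safety boundary, and a nonzero constraint gradient on that boundary. Trajectories from a compact set of safe initial conditions then keep a uniform safety margin for as long as they exist, provided the dither amplitude $a$ is small and the dither rate exceeds a constant times $a^{-2}$. An example shows that escape to infinity in finite time is possible even under the original assumptions. For a strictly convex quadratic cost with a safe minimizer, the same estimate also proves local practical stability.
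\end{abstract}

\section{Introduction}
Extremum Seeking Control (ESC) minimizes an unknown cost by adding a periodic dither to the input and demodulating the measured response~\cite{krstic}. When the input must also obey a constraint $h(\theta)>0$, one can filter the search direction~\cite{williams} or add a barrier to the cost~\cite{guay,labar}. In either case, the analysis has to control an oscillating trajectory at every instant of an unbounded time interval.

Wang, McNamee, and Nili Ahmadabadi~\cite{wang} proved that gradient-based ESC with a Logarithmic Barrier Function (LBF) is strictly safe for small and fast dithers, without assuming that $h$ is concave. Their proof, the only one of this theorem that we know, passes through three systems. Repulsion from the boundary is first established for a gradient flow. A limit theorem for gradient estimates transfers it to an average system, where a differential inequality bounds the time needed to cross a band of level sets. The averaging theorem~\cite[Th~10.4]{khalil} is then applied inductively on time windows of that length, with its error measured against the gaps between three level sets. Earlier, Ang\'elico et al.~\cite{angelico} also used averaging to study collision avoidance in ESC with navigation functions.

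In this paper, we work only with the actual system, on one level set and over one dither period. The dither takes equal values at the two ends of a period, so it cancels from the displacement of the plant state. One Taylor expansion identifies that displacement as a gradient step, up to a small relative error. Applying this at the first time the state meets the level set gives an immediate contradiction. Apart from calculus, we need only existence, uniqueness, and continuation of solutions. The proof also shows that the dither rate threshold can be taken of the form $C/a^2$, and its one lemma yields the stability theorem of~\cite{wang} as well.

The ingredients have precedents. The idea of an impassable level set, and the computation showing that the barrier repels there, come from~\cite{wang}. Comparing a Lyapunov function at sampled times is the approach to averaging of~\cite{aeyels,teel}. Expansions over one period were used for ESC in~\cite{gze} and for obstacle avoidance in~\cite{gz}. Integrating over the \emph{preceding} period is the starting point of the time-delay approach~\cite{fridman,zhu}, in which errors of order $1/(a^2\omega)$ also arise~\cite{li}. Comparing a first crossing with its recent past is familiar from Razumikhin's method for delay equations~\cite{hale}. Our contribution is to combine these ideas at the first crossing of the dithered state itself, which removes the intermediate systems and the induction.

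\section{Problem Statement}
\label{sec:problem}
Let $J,h:\mathbb{R}^n\to\mathbb{R}$ be the cost and the constraint function, and let $\mathcal{S}=\{\theta\mid h(\theta)>0\}$ be the safe set. For a weight $\mu>0$, the modified cost on $\mathcal{S}$ is
\begin{equation}
    \hat{J}(\theta)=J(\theta)-\mu\log h(\theta).
\end{equation}
The controller of~\cite{wang}, with a fixed gain $k>0$, is
\begin{equation}
    \label{eq:system}
    \dot{\hat{\theta}}=-k\,\hat{J}(\theta)\,m(\omega t,a),\qquad
    \theta=\hat{\theta}+a\,s(\omega t).
\end{equation}
Here $\theta$ is the plant state and $\hat{\theta}$ is the parameter estimate. The signals are $s_i(\tau)=r_i\sin(\omega_i'\tau)$ and $m_i(\tau,a)=\frac{2}{a r_i}\sin(\omega_i'\tau)$, with $r_i\neq0$ and distinct positive rational $\omega_i'$. They have a common period $T$ and satisfy
\begin{equation}
    \label{eq:moments}
    \int_0^T m\,d\tau=0,\qquad \frac{a}{T}\int_0^T m\,s^{\top}d\tau=I.
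\end{equation}
We fix a constant $R$, independent of $a$, with $\Vert s\Vert\leq R$ and $\Vert m\Vert\leq R/a$. The dither period in the time $t$ is $p=T/\omega$.

\begin{asmp}[Cost Function]
\label{asmp:cost}
$J\in\mathcal{C}^1$.
\end{asmp}

\begin{asmp}[Constraint Function]
\label{asmp:barrier}
$h\in\mathcal{C}^1$, $\nabla h\neq0$ on $\partial\mathcal{S}$, and the layer $\underline{L}_{c_0}=\{\theta\in\overline{\mathcal{S}}\mid h(\theta)\leq c_0\}$ is compact for some $c_0>0$.
\end{asmp}

Both follow from the assumptions of~\cite{wang}, where $h\in\mathcal{C}^2$, all such layers are compact, and
\begin{equation}
    \label{eq:quadratic}
    J(\theta)=J^*+\tfrac12(\theta-\theta^*)^{\top}H(\theta-\theta^*),\qquad H\succ0,
\end{equation}
with $\theta^*\in\mathcal{S}$. A revised version of~\cite{wang} already remarks that $J\in\mathcal{C}^1$ suffices for safety.

The right-hand side of~\eqref{eq:system} is $\mathcal{C}^1$ on the open set of pairs $(t,\hat{\theta})$ for which $\theta\in\mathcal{S}$. Each such pair therefore lies on a unique maximal solution, defined on an interval $(t_-,t_+)$. By the continuation theorem~\cite[Ch~II, Th~3.1]{hartman}, as $t$ approaches a finite endpoint of this interval, $\theta(t)$ eventually stays outside any given compact subset of $\mathcal{S}$. All solutions below are maximal.

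\begin{thm}[Practical Safety]
\label{thm:safety}
Let Assumptions~\ref{asmp:cost} and~\ref{asmp:barrier} hold, let $\mu>0$, and let $\Theta_0\subset\mathcal{S}$ be compact. There are $c,a^*,C>0$ such that, whenever
\begin{equation}
    \label{eq:tuning}
    0<a<a^*,\qquad \omega>\omega^*:=C/a^2,
\end{equation}
every solution of~\eqref{eq:system} with $\hat{\theta}(t_0)\in\Theta_0$ or $\theta(t_0)\in\Theta_0$, for any $t_0\in\mathbb{R}$, satisfies
\begin{equation}
    \label{eq:margin}
    h(\theta(t))>c\qquad\forall\,t\in[t_0,t_+).
\end{equation}
Moreover, $t_+=\infty$ unless $\Vert\theta(t)\Vert\to\infty$ as $t\to t_+$. In particular, $t_+=\infty$ if $\mathcal{S}$ is bounded.
\end{thm}

Theorem~\ref{thm:safety} is~\cite[Th~1]{wang} with the form of $\omega^*$ made explicit. That result is worded for all $t\geq t_0$, which must be understood as all such times at which the solution exists. Indeed, Section~\ref{sec:escape} gives an example that meets every assumption of~\cite{wang} and has $t_+<\infty$ for all small $a$ and large $\omega$. We prove Theorem~\ref{thm:safety} in Section~\ref{sec:safety}.

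For convergence, we use the following form of~\cite[Def~1]{wang}. It is slightly stronger than the original, since $\mathcal{V}$ and $\mathcal{W}$ may not depend on $\mathcal{B}$.

\begin{defn}
\label{def:lpuas}
The point $\theta^*$ is locally practically uniformly asymptotically stable (LPUAS) with respect to $(\mu,a,\omega^{-1})$ if it has compact neighborhoods $\mathcal{V}\subset\mathcal{W}$ with the following property. Each neighborhood $\mathcal{B}\subset\mathcal{W}$ of $\theta^*$ contains a compact neighborhood $\mathcal{Q}$ of $\theta^*$ such that, once $\mu$, then $a$, and then $\omega^{-1}$ are taken sufficiently small, there is a $t_1\geq0$ for which, at every $t_0$,
\begin{enumerate}
    \item $\hat{\theta}(t_0)\in\mathcal{V}$ implies $\hat{\theta}(t)\in\mathcal{W}$ on $[t_0,\infty)$;
    \item $\hat{\theta}(t_0)\in\mathcal{Q}$ implies $\hat{\theta}(t)\in\mathcal{B}$ on $[t_0,\infty)$;
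    \item $\hat{\theta}(t_0)\in\mathcal{V}$ implies $\hat{\theta}(t)\in\mathcal{B}$ on $[t_0+t_1,\infty)$.
\end{enumerate}
\end{defn}

\begin{thm}
\label{thm:stability}
If $h\in\mathcal{C}^1$ and $J$ is given by~\eqref{eq:quadratic} with $\theta^*\in\mathcal{S}$, then $\theta^*$ is LPUAS for~\eqref{eq:system} with respect to $(\mu,a,\omega^{-1})$.
\end{thm}

This recovers~\cite[Th~2]{wang} and is proved in Section~\ref{sec:stability}.

\section{Practical Safety Analysis}
\label{sec:safety}
The proof of Theorem~\ref{thm:safety} has two steps: 1) compare the state with its value one period earlier, and 2) apply the comparison at the first contact with a low level set of $h$.

\subsection{The Model-Free System over One Period}

\begin{lem}
\label{lem:period}
Let $J,h,V\in\mathcal{C}^1(\mathbb{R}^n)$, fix $\mu>0$, and suppose that $\nabla V\cdot\nabla\hat{J}>0$ on a compact set $K\subset\mathcal{S}$. There are $a^*,C,\gamma>0$ such that, under~\eqref{eq:tuning}, any solution with $\theta(t)\in K$ at some time $t$ is defined on $[t-p,t]$ and satisfies
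\begin{align}
    \Vert\theta(u)-\theta(t)\Vert&\leq3Ra\qquad\forall\,u\in[t-p,t],\label{eq:near}\\
    V(\theta(t-p))&\geq V(\theta(t))+\gamma p.\label{eq:decrease}
\end{align}
\end{lem}

\emph{Proof:} We may assume $K\neq\emptyset$. It suffices to prove the claims whenever $\varepsilon=\max\{a,1/(a^2\omega)\}$ is small enough. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in $t$, $u$, and $y:=\theta(t)\in K$. Choose $d>0$ such that the closed $d$-neighborhood $N$ of $K$ lies in $\mathcal{S}$. On the compact set $N$, we have $|\hat{J}|\leq M$ for some $M$, and $\nabla\hat{J}$ and $\nabla V$ are bounded and uniformly continuous.

Follow the solution backward from $t$ for a time at most $p$. As long as $\theta$ remains in $N$, we have $\Vert\dot{\hat{\theta}}\Vert\leq kMR/a$, so $\hat{\theta}$ moves by at most $kMRp/a\leq kMRT\varepsilon a$. Hence
\begin{equation}
    \label{eq:position}
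    \theta(u)-y=a\,s(\omega u)-a\,s(\omega t)+o(a).
\end{equation}
For small $\varepsilon$, this has norm at most $3Ra<d$, so $\theta$ cannot reach $\partial N$. The solution therefore continues back to $t-p$, and~\eqref{eq:near} and~\eqref{eq:position} hold on all of $[t-p,t]$.

By~\eqref{eq:position}, the first-order expansion of $\hat{J}$ at $y$ reads
\begin{equation*}
    \hat{J}(\theta(u))=b+a\,s(\omega u)^{\top}\nabla\hat{J}(y)+o(a),
\end{equation*}
where $b=\hat{J}(y)-a\,s(\omega t)^{\top}\nabla\hat{J}(y)$ does not depend on $u$. The dither has the same value at $t-p$ as at $t$. Thus~\eqref{eq:system}, \eqref{eq:moments}, and $\Vert m\Vert\leq R/a$ give
\begin{align*}
    \theta(t-p)-y&=k\int_{t-p}^{t}m(\omega u,a)\,\hat{J}(\theta(u))\,du\\
    &=kp\,\nabla\hat{J}(y)+o(p).
\end{align*}
Since $p\leq T\varepsilon^3\to0$, it follows that
\begin{equation*}
    V(\theta(t-p))=V(y)+kp\,\nabla V(y)\cdot\nabla\hat{J}(y)+o(p).
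\end{equation*}
For small $\varepsilon$, this gives~\eqref{eq:decrease} with $\gamma=\frac{k}{2}\min_K\nabla V\cdot\nabla\hat{J}$. \hfill$\square$

\subsection{Safety Enforcement at a Single Level Set}
\label{sec:first-contact}
We now prove Theorem~\ref{thm:safety}. It is enough to treat the initial condition $\theta(t_0)\in\Theta_0$. Because $\Vert\theta-\hat{\theta}\Vert\leq Ra$, the other case follows by applying this one to a compact neighborhood of $\Theta_0$ in $\mathcal{S}$ and decreasing $a^*$.

The set
\begin{equation*}
    Z=\left\{\theta\in\underline{L}_{c_0}\ \big|\ \mu\Vert\nabla h\Vert^2\leq h\,\nabla h\cdot\nabla J\right\}
\end{equation*}
is compact. It lies in $\mathcal{S}$, since $h=0$ and $\nabla h\neq0$ on $\partial\mathcal{S}$. We can therefore choose $c\in(0,c_0]$ such that $h>c$ on $Z\cup\Theta_0$. The level set $L_c=\{\theta\mid h(\theta)=c\}$ is compact and disjoint from $Z$, so
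\begin{equation*}
    -\nabla h\cdot\nabla\hat{J}=\frac{\mu}{h}\Vert\nabla h\Vert^2-\nabla h\cdot\nabla J>0\quad\text{on }L_c.
\end{equation*}
Take $a^*$ and $C$ from Lemma~\ref{lem:period} with $K=L_c$ and $V=-h$. Decrease $a^*$ so that $3Ra^*<\dist(\Theta_0,L_c)$, where the distance to an empty set is infinite.

Suppose that~\eqref{eq:margin} fails, and let $t>t_0$ be the first time at which $h(\theta(t))=c$. Since $\Vert\theta(t_0)-\theta(t)\Vert>3Ra$, the bound~\eqref{eq:near} forces $t_0<t-p$. The choice of $t$ then gives $h(\theta(t-p))>c$, whereas~\eqref{eq:decrease} gives $h(\theta(t-p))<c$. This contradiction proves~\eqref{eq:margin}.

Finally, the intersection of $\{h\geq c\}$ with any closed ball is a compact subset of $\mathcal{S}$. By continuation, $t_+<\infty$ is possible only if $\Vert\theta(t)\Vert\to\infty$. This proves Theorem~\ref{thm:safety}. \hfill$\square$

The estimate $\hat{\theta}$ inherits a margin too. If also $Ra<\dist(L_c,L_{c/2})$, the segment from $\theta(t)$ to $\hat{\theta}(t)$ cannot meet both level sets, so $h(\hat{\theta}(t))>c/2$.

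\section{Stability Analysis}
\label{sec:stability}
Theorem~\ref{thm:stability} follows from Lemma~\ref{lem:period} with $V(\theta)=\Vert\theta-\theta^*\Vert^2$, without locating any equilibrium. Write $B_r$ for the closed ball of radius $r$ about $\theta^*$. Fix $\rho>0$ with $B_{3\rho}\subset\mathcal{S}$, and set $\mathcal{V}=B_\rho$ and $\mathcal{W}=B_{4\rho}$. Given $\mathcal{B}$, choose $\delta\in(0,\rho]$ with $B_{4\delta}\subset\mathcal{B}$, and set $\mathcal{Q}=B_\delta$.

\subsection{Boundedness and Stability}
On the annulus $K=\{\theta\mid\delta\leq\Vert\theta-\theta^*\Vert\leq3\rho\}$, we have
\begin{equation*}
    \nabla V\cdot\nabla\hat{J}\geq2\lambda_{\min}(H)\,\delta^2-6\rho\mu\max_K\frac{\Vert\nabla h\Vert}{h},
\end{equation*}
which is positive for all small $\mu$. Fix such a $\mu$, take $a^*,C,\gamma$ from Lemma~\ref{lem:period} with $3Ra^*<\delta$, and assume~\eqref{eq:tuning}. For $r\in\{\delta,\rho\}$ and any time $t'$, we claim that
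\begin{equation}
    \label{eq:trap}
    \theta(t')\in B_{2r}\implies\theta(t)\in B_{3r}\quad\forall\,t\in[t',\infty).
\end{equation}
Suppose that $t>t'$ is the first time at which $\theta(t)\in\partial B_{3r}\subset K$. Then~\eqref{eq:near} forces $t'<t-p$, and~\eqref{eq:decrease} puts $\theta(t-p)$ outside $B_{3r}$, a contradiction. So $\theta$ stays in the compact set $B_{3r}\subset\mathcal{S}$, which also gives $t_+=\infty$. Since $\Vert\theta-\hat{\theta}\Vert<\delta$, the first two properties in Definition~\ref{def:lpuas} follow from~\eqref{eq:trap}.

\subsection{Practical Convergence}
Let $\hat{\theta}(t_0)\in\mathcal{V}$, so that $V(\theta(t_0))\leq4\rho^2$ and $\theta$ stays in $B_{3\rho}$. If $\theta(t_0+jp)\in K$ for $j=1,\dots,\ell$, then summing~\eqref{eq:decrease} gives $\ell\gamma p\leq4\rho^2$. Hence $\theta$ visits $B_{3\rho}\setminus K\subset B_\delta$ within the time $t_1=4\rho^2/\gamma+p$. From then on, \eqref{eq:trap} gives $\theta(t)\in B_{3\delta}$ and $\hat{\theta}(t)\in B_{4\delta}\subset\mathcal{B}$, which is the third property. The cost value is controlled along with the state, since $0\leq J-J^*\leq8\Vert H\Vert\delta^2$ on $B_{4\delta}$. This proves Theorem~\ref{thm:stability}. \hfill$\square$

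\section{Analytical Examples}
This section shows that both alternatives for $t_+$ in Theorem~\ref{thm:safety} occur for unbounded safe sets. The proofs above do not depend on it.

\subsection{Obstacle Avoidance for All Time}
In the setting of Theorem~\ref{thm:safety}, let $J$ be given by~\eqref{eq:quadratic} with any $\theta^*\in\mathbb{R}^n$. Suppose that $\Vert\nabla h\Vert/h$ is bounded on the part of $\mathcal{S}$ outside some ball. This covers the 1D scenario $J=\theta^2$, $h=-\theta-1$ of~\cite{wang}. It also covers the barrier $h=\prod_i(\Vert\theta-q_i\Vert^2-\varrho_i^2)$ for finitely many disjoint closed balls, which describes the corridor in that paper.

Choose $r$ so large that $\Theta_0\subset B_{r-1}$ and $(\theta-\theta^*)\cdot\nabla\hat{J}>0$ on $K=\partial B_r\cap\{h\geq c\}$. Decrease $a^*$ and increase $C$ so that $4Ra^*<1$ and Lemma~\ref{lem:period} also holds for this $K$ and $V=\Vert\theta-\theta^*\Vert^2$. By~\eqref{eq:margin}, a first contact with $\partial B_r$ would lie in $K$, and~\eqref{eq:near} and~\eqref{eq:decrease} exclude it as in the proof of~\eqref{eq:trap}. The trajectories are therefore bounded and safe on $[t_0,\infty)$.

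\subsection{A 1D Case with Finite Escape Time}
\label{sec:escape}
Let $n=k=\mu=r_1=\omega_1'=1$ and
\begin{equation*}
    J(\theta)=(\theta-1)^2,\qquad h(\theta)=\chi(\theta)\,e^{J(\theta)+\theta^2},
\end{equation*}
where $\chi$ is smooth, equals $1$ for $|\theta|\geq\frac12$, and vanishes only at two simple zeros $\pm\frac14$. Then $\mathcal{S}=\{|\theta|>\frac14\}$ contains $\theta^*=1$, and $h\to\infty$ as $|\theta|\to\infty$, so all the assumptions of~\cite{wang} hold. For $\theta\geq\frac12$, we have $\hat{J}=-\theta^2$.

Take $\hat{\theta}(t_0)=2$, any $a\in(0,\frac12]$, and any $\omega>8/a$. Put $\beta=2/(a\omega)<\frac14$, $z=1/\hat{\theta}$, and $w=z-\beta\cos\omega t$. While $\hat{\theta}\geq1$, equation~\eqref{eq:system} gives
\begin{equation}
    \label{eq:escape}
    \dot{w}=-2z\,(2+az\sin\omega t)\sin^2\omega t\leq-2z\sin^2\omega t.
\end{equation}
Thus $w$ is nonincreasing and $z\leq\frac12+2\beta<1$, so $\hat{\theta}>1$ persists on $[t_0,t_+)$.

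Suppose that $t_+=\infty$. We have $w>\beta$ at the arbitrarily late times when $\cos\omega t=-1$, and hence at all $t\geq t_0$ by monotonicity. Equivalently, $z>\beta(1+\cos\omega t)$. By~\eqref{eq:escape}, $\dot{w}$ is then bounded above by the periodic function $-2\beta(1+\cos\omega t)\sin^2\omega t$, whose mean is $-\beta$. So $w\to-\infty$, contradicting $w>\beta$. The solution therefore escapes to $+\infty$ in finite time, while remaining safe.

\section{Conclusion}
Practical safety of ESC with an LBF follows from comparing the state, at its first contact with a low level set, with the state one dither period earlier. Under Assumptions~\ref{asmp:cost} and~\ref{asmp:barrier}, and for small $a$ and $\omega>C/a^2$, this gives a margin that is uniform over a compact set of safe initial conditions and lasts as long as the solution exists. The same comparison, applied to spheres, gives local practical stability of the safe minimizer of a strictly convex quadratic cost.

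\begin{thebibliography}{99}

\bibitem{aeyels}
D.~Aeyels and J.~Peuteman, ``On exponential stability of nonlinear time-varying differential equations,'' \emph{Automatica}, vol.~35, 1999.

\bibitem{angelico}
B.~A. Ang\'elico, L.~F.~O. Chamon, S.~Paternain, A.~Ribeiro, and G.~J. Pappas, ``Source seeking in unknown environments with convex obstacles,'' arXiv:1909.07496, 2019.

\bibitem{fridman}
E.~Fridman and J.~Zhang, ``Averaging of linear systems with almost periodic coefficients: A time-delay approach,'' \emph{Automatica}, vol.~122, art.~109287, 2020.

\bibitem{gz}
V.~Grushkovskaya and A.~Zuyev, ``Obstacle avoidance problem for second degree nonholonomic systems,'' arXiv:1811.09120, 2018.

\bibitem{gze}
V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer, ``On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties,'' \emph{Automatica}, vol.~94, 2018, arXiv:1703.02348.

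\bibitem{guay}
M.~Guay, E.~Moshksar, and D.~Dochain, ``A constrained extremum-seeking control approach,'' \emph{Int. J. Robust Nonlinear Control}, vol.~25, 2015.

\bibitem{hale}
J.~K. Hale and S.~M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{krstic}
M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, no.~4, pp.~595--601, 2000.

\bibitem{labar}
C.~Labar, E.~Garone, M.~Kinnaert, and C.~Ebenbauer, ``Constrained extremum seeking: A modified-barrier function approach,'' \emph{IFAC-PapersOnLine}, vol.~52, 2019.

\bibitem{li}
J.~Li, Y.~Zhu, and H.~Su, ``On delay-robustness of extremum seeking of nonlinear static maps with small disturbance,'' arXiv:2609.16523, 2026.

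\bibitem{teel}
A.~R. Teel, J.~Peuteman, and D.~Aeyels, ``Semi-global practical asymptotic stability and averaging,'' \emph{Systems \& Control Letters}, vol.~37, pp.~329--334, 1999.

\bibitem{wang}
Q.~Wang, P.~McNamee, and Z.~Nili Ahmadabadi, ``Logarithmic barrier functions for practically safe extremum seeking control,'' arXiv:2604.03138, 2026.

\bibitem{williams}
A.~Williams, M.~Krsti\'c, and A.~Scheinker, ``Semi-global practical extremum seeking with practical safety,'' arXiv:2309.15401, 2023.

\bibitem{zhu}
Y.~Zhu and E.~Fridman, ``Extremum seeking via a time-delay approach to averaging,'' \emph{Automatica}, vol.~135, art.~109965, 2022.

\end{thebibliography}

\end{document}
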